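# How Many Nodes Does Spectral Graph Kernel Learning Need to Observe?

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral graph kernel learning (SGKL) method of Kar, Turhan and Vural interpolates graph signals by fitting Gaussian spectral kernels and $\ell_1$-penalized coefficients to the observed nodes. We study the signal model and objective of their theoretical analysis, with random sampling, many training signals, and a parameter domain containing a kernel of unit width. Suppose that the signals occupy a small fraction $\beta$ of the spectrum and have comparable variances at all nodes. We prove that, for any fixed weights, every global minimizer is almost no better than filling in zeros unless the sampling ratio is at least of order $1/\sqrt{\log(1/\beta)}$. The cause is the scaling of the kernels. If they are normalized in a spectral $L^q$ norm, the lower bound becomes $\beta^{1/q}/\sqrt{\log(1/\beta)}$. For shared, well-concentrated kernels, low noise and clipped outputs, we match this bound up to logarithms for every finite $q$, and up to constants on hypercubes for $2\le q\le\infty$. Thus unit-norm atoms do not remove the obstruction, whereas trace normalization comes within one logarithm of the best ratio possible for any method. We also give an example with zero spectral discrepancy in which individual learning succeeds and joint learning fails.

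## I. Introduction

The appeal of a narrowband signal model is that it has few degrees of freedom. A signal spanned by $k$ known Laplacian eigenvectors can be recovered from about $k\log k$ suitably sampled nodes [3]. When the spectrum is unknown, it is natural to learn it from a collection of partially observed signals and to hope that a similar number of nodes will suffice.

Kar, Turhan and Vural [1] propose SGKL for this task. They bound its error on the missing nodes by its error on the observed nodes, an unspecified constant $\mathcal E$, and a term that vanishes with more data. By comparing upper bounds, they conclude that joint learning on several graphs is preferable when the number $K$ of signals per graph is $O(1/\Delta_\psi^2)$, where $\Delta_\psi$ is the discrepancy between the kernel parameters of the graphs. These results leave open how many nodes must be observed for the error to be small.

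In this paper, we show that the answer is governed by the normalization of the kernels. A kernel of unit peak and large width can reproduce the observed values and put zeros elsewhere, at an $\ell_1$ cost proportional to the sampling ratio $p$. A useful reconstruction has a cost that does not decrease with $p$. Hence, for small $p$, the objective rejects every useful reconstruction. Rescaling the kernels changes the ratio at which this happens.

Table I summarizes the results for signals of effective dimension $k=\beta N$ on $N$ nodes. On the hypercube, a signal of dimension about $\log_2N$ requires order $N/\sqrt{\log N}$ observed nodes with SGKL and order $\sqrt N$ with unit-norm atoms. With trace normalization, order $\log^{3/2}N$ nodes suffice.

**Table I.** Sampling requirements up to constants, for small $\beta$ and $\mathcal L=\log(1/\beta)$.

| Normalization | Fails for $p$ below | Succeeds for $p$ above | Nodes needed on the hypercube |
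|---|---|---|---|
| Unit peak (SGKL, $q=\infty$) | $1/\sqrt{\mathcal L}$ | depends on the graph | $\Theta(N/\sqrt{\log N})$ |
| Unit norm ($q=2$) | $\sqrt{\beta/\mathcal L}$ | $\sqrt\beta$ | $\Theta(\sqrt N)$ |
| Trace ($q=1$) | $\beta$ (any method) | $\beta\mathcal L$ | $\Omega(\log N)$, $O(\log^{3/2}N)$ |

The table concerns global minimizers as $K\to\infty$, for the objective analyzed in [1, Sec. V], which omits the two smoothness regularizers. It assumes that the parameter domain contains a kernel of unit width, and that the number of kernels and the regularity parameter $\kappa$ of Section III are bounded. The success claims also require shared kernels, low noise, and either clipping or an amplitude penalty.

Section II reviews related work, and Section III sets up the problem. Section IV gives the lower and upper bounds. Section V gives examples, including one on joint learning, and Section VI concludes. The proofs are in the appendices.

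## II. Related Work

The closest precedent for our lower bound is the "no-blur" solution in blind deconvolution. Joint estimation of a signal and a filter of unit $\ell_1$ norm can favor the identity filter [4]–[6], and a different normalization can help [7], [8]. Those results concern fully observed data. For dictionary learning with erasures, Naumova and Schnass [9] observe that the Dirac dictionary can explain heavily erased signals as plausibly as the true one. Our comparison with a zero-filled signal uses the same idea. What we add is a lower bound on the interpolation error of all near-minimizers, the sampling ratio at which it applies, and matching upper bounds.

Identifiability results for $\ell_1$ dictionary learning [10], [11] and recent minimax rates for dictionary estimation [12] use complete observations. Parametric graph dictionaries have been constrained in spectral norm [2], which corresponds to our case $q=\infty$. Trace constraints are classical in kernel learning for support vector machines [13]. We know of no earlier result relating these normalizations to the number of nodes needed for interpolation.

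Our main tool is a weighted form of Maurey's sparsification argument [14], closely related to Bellec's bound on the localized Gaussian width of a convex hull [15]. The upper bound also uses the classical ghost-sample argument of Vapnik and Chervonenkis.

## III. Signal Model and Learning Problem

### A. Graph Signal Model

Consider $M$ undirected weighted graphs without isolated nodes, with $K$ signals on each. Stacking the $i$-th signals of all graphs gives one signal on their disjoint union. Let the union have $N$ nodes and normalized Laplacian $L=I-A$. The matrix $A$ has nonnegative entries, and $\|A\|\le1$.

For $\theta=(\mu,s)$, let $\hat g_\theta(\lambda)=\exp(-(\lambda-\mu)^2/s^2)$. Each graph has $J$ true kernels. Let $G_j$ be the block-diagonal matrix obtained by applying the $j$-th true kernel of each graph to its Laplacian. The true kernels may differ between graphs. We call them *shared* if they do not, that is, if $\Delta_\psi=0$.

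As in [1], the signals $y_1,\dots,y_K$ are independent copies of
$$y=y^\circ+w,\qquad y^\circ=D_*\xi,\qquad D_*=[G_1\ \cdots\ G_J].$$
The entries of $\xi$ are independent Laplace variables of scale $\delta$, and $w\sim\mathcal N(0,\sigma^2I)$ is independent of $\xi$. Each node of each signal is observed independently with probability $p\in(0,1/2]$. The matrices $S_i$ and $\bar S_i$ select the observed and the missing entries of $y_i$.

The matrix $F=D_*D_*^T=\sum_jG_j^2$ commutes with $L$ and satisfies $0\preceq F\preceq JI$. Define
$$\beta=\frac{\operatorname{tr}F}{N},\qquad \rho^2=\max_nF_{nn},\qquad \kappa=\frac1\beta\max_n\sum_j(G_j)_{nn},\qquad \nu^2=2\delta^2\beta+\sigma^2 .$$
Here $\beta$ is the effective fraction of the spectrum occupied by the signal, and $\nu^2=E\|y\|^2/N$. We have $\beta\le\rho^2\le\min(J,\kappa\beta)$.

A bounded $\kappa$ means that no node has unusually large variance and that the kernel tails cover few eigenvalues. For example, take one kernel $(1,s)$ on a cycle, and let $N\to\infty$ and then $s\to0$. Then $\beta\sim s/\sqrt{2\pi}$ and $\kappa\to\sqrt2$.

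### B. Graph Dictionary Model

Let $\Theta\subset\mathbb R\times(0,\infty)$ be compact and let $\Psi=\Theta^J$. Define
$$\zeta_q(\theta)=\max_n\big[(\hat g_\theta(L)^q)_{nn}\big]^{1/q}\quad(1\le q<\infty),\qquad \zeta_\infty(\theta)=1,$$
so that $0<\zeta_q\le1$. For $\psi=(\theta_1,\dots,\theta_J)\in\Psi$, put
$$D_q(\psi)=[g_1\ \cdots\ g_J],\qquad g_j=\hat g_{\theta_j}(L)/\zeta_q(\theta_j).$$
The dictionary of [1] is $D_\infty$. On a vertex-transitive graph, $D_2$ has unit-norm atoms, and each block of $D_1$ has trace $N$.

### C. Problem Formulation

For $T\in(0,\infty]$, let $[u]_T$ denote $u$ clipped to $[-T,T]$, and let $h_T(u)=(|u|-T)_+$. Both operations act entrywise on vectors. Given positive weights $\eta_s,\eta_x,\eta_w$ and a nominal scale $s_0$, we consider
$$\Phi(\psi,X)=\Omega(\psi)+\sum_{i=1}^K\phi_i(\psi,x_i),\qquad \Omega(\psi)=\sum_j\mu_j^2+\eta_s\sum_j(s_j-s_0)^2,$$
where
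$$\phi_i(\psi,x)=\eta_x\|x\|_1+\eta_w\|S_i(y_i-D_q(\psi)x)\|^2+\eta_wp\,\|\bar S_ih_T(D_q(\psi)x)\|^2 .$$
**For $q=T=\infty$, this is exactly the objective analyzed in [1, Sec. V].** The last term is an optional penalty on very large interpolated values. We include it so that the lower and upper bounds apply to the same family of estimators.

An *$\alpha$-solution* $(\tilde\psi,\tilde X)$ is a measurable function of the observed data such that $\Phi(\tilde\psi,\tilde X)\le\alpha\min\Phi$ and each $\tilde x_i$ minimizes $\phi_i(\tilde\psi,\cdot)$. A *solution* is a global minimizer, which is the case $\alpha=1$. With $\hat y_i=D_q(\tilde\psi)\tilde x_i$, the error on the missing entries is
$$\mathrm{NMSE}=\frac{\sum_iE\|\bar S_i(y_i-\hat y_i)\|^2}{\sum_iE\|\bar S_iy_i\|^2}.$$
Filling in zeros gives $\mathrm{NMSE}=1$.

## IV. Theoretical Analysis

### A. Lower Bound

Our first result holds for all graphs, true kernels and noise levels.

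**Theorem 1.** *Let $\varepsilon\in(0,1)$, $q\in[1,\infty]$ and $\alpha\ge1$. Assume that $\Theta$ contains $\theta_w=(1,s_w)$, and put $\psi_w=(\theta_w,\dots,\theta_w)$. There is $c=c(\varepsilon,J)>0$ with the following property. If*
$$p\le\frac c\alpha\,e^{-1/s_w^2}\,\beta^{1/q}\left(\frac{\beta}{\rho^2\log(eJ/\rho^2)}\right)^{1/2},\tag{1}$$
*then there is $K_0$, independent of the weights and of $T$, such that every $\alpha$-solution has $\mathrm{NMSE}\ge1-\varepsilon$ whenever*
$$K\ge K_0\qquad\text{and}\qquad K\eta_x\,pN\nu\ge\Omega(\psi_w).\tag{2}$$

The proof is given in Appendix A. To interpret it, take $s_w=\alpha=1$.

- The last factor in (1) is at least $(\kappa\log(eJ/\beta))^{-1/2}$, which gives the bounds in Table I. Only the comparability of the node variances, $\rho^2=O(\beta)$, is needed for this order.
- The same factor is always at least $\sqrt{\beta/J}$. Thus SGKL needs at least order $\sqrt{kN}$ observed nodes on every graph, where $k=\beta N$.

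For fixed weights, (2) holds once there are enough signals. It can be avoided by letting the weight of the prior $\Omega$ grow in proportion to $K$, but then the influence of the prior does not vanish as data accumulate.

**Remark 1.** A global minimizer satisfies the optimality and convergence conditions used in [1, Sec. V]. Any sharper guarantee under those conditions must therefore respect Theorem 1. The alternating algorithm of [1] is a local search, and we do not exclude that it stops at a useful local minimum. Under (2), such a point cannot be an $\alpha$-solution for any $\alpha$ allowed by (1). Its objective value must exceed the minimum by a factor that grows like $1/p$.

### B. Upper Bound

We next show that it suffices for $p$ to exceed the normalized $\ell_1$ cost of one accurate representation. Put $\omega=1$ for $q\ge2$ and $\omega=\log(e/p)$ for $q<2$.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $q\in[1,\infty]$. Suppose that some $\psi'\in\Psi$ and some function $x'$ of $(\xi,w)$ satisfy*
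$$E\|y-D_q(\psi')x'\|^2\le\gamma N\nu^2,\qquad E\|x'\|_1\le bN\nu.\tag{3}$$
*There are $C_1,C_2$, depending only on $\varepsilon,J,\kappa$, with the following property. Set $T=\nu\sqrt{60\kappa/\varepsilon}$ and $\eta_x/\eta_w=C_1\omega\nu$, and keep the weights fixed. If $p\ge C_2\,\omega b$, then every solution satisfies*
$$\limsup_{K\to\infty}\mathrm{NMSE}\le72\gamma+\varepsilon .$$
*The same bound holds if the amplitude penalty is omitted and $\hat y_i$ is replaced by $[\hat y_i]_T$.*

The proof is given in Appendix B. The tuning does not require knowledge of $\psi'$. Applying the theorem to the true kernels gives the following bound, also proved in Appendix B.

**Corollary 1.** *Suppose that the true kernels are shared and lie in $\Theta$. There is $C=C(\varepsilon,J,\kappa)$ such that, with tuning as in Theorem 2, $\limsup_K\mathrm{NMSE}\le72\sigma^2/\nu^2+\varepsilon$ whenever*
$$p\ge C\beta^{1/q}\quad(q\ge2),\qquad\qquad p\ge C\beta^{1/q}\log(eJ/\beta)\quad(1\le q<2).$$

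For bounded $J$ and $\kappa$ and low noise, Theorem 1 and Corollary 1 identify the critical sampling ratio as $\beta^{1/q}$ up to logarithms in $1/\beta$, for every finite $q$. The constants do not depend on $N$. For $q=\infty$ the corollary is vacuous, and Section V shows that the answer depends on the graph.

The following dimension count, proved in Appendix G, shows that $q=1$ is nearly optimal among all methods.

**Proposition 1.** *There is $c=c(\varepsilon,J)>0$ such that, if $p\le c\beta$, every estimator has $\mathrm{NMSE}\ge1-\varepsilon$ for every $K$, even if it knows the true kernels.*

## V. Examples

### A. Hypercubes and Cycles

The hypercube shows that the order in (1), including the logarithm, cannot be improved for $q\ge2$. The cycle shows that SGKL can do worse than (1) indicates.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$, and let $\Theta\subset[0,2]\times(0,\infty)$ contain $(1,1)$. There are $c,C,d_0>0$, depending only on $\varepsilon$, such that the following hold.*

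*(a) Let the graph be the hypercube $\{\pm1\}^d$, with $N=2^d$ and $d\ge d_0$. Let $J=1$ and $\sigma=0$, and let the true kernel be $(2/d,d^{-2})\in\Theta$. Then $d\le\beta N\le d+1$. For $q\in[2,\infty]$, put*
$$R_q=N^{1-1/q}d^{\,1/q-1/2}.$$
*If $pN\le cR_q$, every solution has $\liminf_K\mathrm{NMSE}\ge1-\varepsilon$, for all fixed weights and all $T$. If $pN\ge CR_q$, the tuning of Theorem 2 gives $\limsup_K\mathrm{NMSE}\le\varepsilon$. For $q=1$, the latter conclusion holds when $pN\ge Cd^{3/2}$.*

*(b) Let the graph be a cycle and let $q=\infty$, with arbitrary $J$, true kernels and noise level. If $p\le c$, every solution has $\liminf_K\mathrm{NMSE}\ge1-\varepsilon$, for all fixed weights and all $T$.*

The proof is given in Appendix F. On a cycle, SGKL therefore needs a constant fraction of the nodes however narrow the band is. For the cycle example of Section III, Corollary 1 shows that trace normalization needs only a fraction $O(s\log(1/s))$ when the noise is low.

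### B. Individual vs Joint Learning

Pooling graphs increases the number of signals, and so can bring about condition (2).

**Theorem 4.** *For every $\varepsilon\in(0,1)$ and $K\ge1$, there exist a graph, a true kernel, a domain $\Theta$, a sampling ratio and weights with the following property. Take $M$ copies of the graph, with the same true kernel and $K$ noiseless signals on each, and let $q=T=\infty$. Individual learning has $\mathrm{NMSE}\le\varepsilon$ on every copy. Joint learning with the same weights has $\mathrm{NMSE}\ge1-\varepsilon$ for all large $M$.*

The proof is given in Appendix G. Individual learning succeeds in this example because the prior is well chosen, and pooling dilutes the prior. Since $\Delta_\psi=0$, the criterion $K<O(1/\Delta_\psi^2)$ of [1, Remark 1] is met. That criterion compares upper bounds, and the example shows that it need not order the actual errors.

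## VI. Conclusion

We have shown that, under the stated assumptions, the sampling ratio needed for $\ell_1$ spectral kernel learning is determined by the normalization of the kernels. More signals or more graphs cannot remove the obstruction for SGKL with fixed weights. Trace normalization, with clipping or an amplitude penalty, removes it up to one logarithm.

We have not optimized the constants, and the results make no prediction for the densely sampled experiments of [1]. Local minima and the two additional regularizers of [1] remain to be analyzed.

## Appendix A: Proof of Theorem 1

We use two standard facts throughout. The first is the uniform law of large numbers [16, Ex. 19.8], together with uniform integrability. If $Z_i$ are i.i.d. continuous random functions on the compact set $\Psi$ and $E\sup|Z_1|<\infty$, then $E\sup_\psi|K^{-1}\sum_iZ_i(\psi)-EZ_1(\psi)|\to0$. Consequently, for any data-dependent $\tilde\psi$,
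$$\frac1K\sum_iEZ_i(\tilde\psi)\le\sup_\psi EZ_1(\psi)+o(1),\tag{4}$$
where the $o(1)$ term does not depend on the choice of $\tilde\psi$.

Second, a sum $Y$ of independent centered Laplace and Gaussian variables satisfies $EY^4\le6(EY^2)^2$. Since $h_T(u)\le u^2/(4T)$,
$$Eh_T(Y)^2\le\frac{3(EY^2)^2}{8T^2}.\tag{5}$$

The next lemma, proved in Appendix D, bounds how much signal energy can be explained per unit of $\ell_1$ cost.

**Lemma 1.** *For $\varepsilon'\in(0,1)$ there is $C=C(\varepsilon',J)$ with the following property. Let $t_0=C\delta\rho\beta^{-1/q}\sqrt{\log(eJ/\rho^2)}$ and*
$$Z(\psi)=\sup_x\left\{\|y^\circ\|^2-\|y^\circ-D_q(\psi)x\|^2-t_0\|x\|_1\right\}.$$
*Then $EZ(\psi)\le\varepsilon'\cdot2\delta^2\beta N$ for every $\psi\in\Psi$.*

*Proof of Theorem 1.* We first bound the $\ell_1$ norms of the learnt coefficients. The matrix $H=\hat g_{\theta_w}(L)^{-1}=\exp(A^2/s_w^2)$ has nonnegative entries and norm at most $e^{1/s_w^2}$. Use the dictionary $D_q(\psi_w)$, with first coefficient block $\zeta_q(\theta_w)HS_i^TS_iy_i$ and all other blocks zero. This reconstructs the zero-filled signal $S_i^TS_iy_i$, so both quadratic terms of $\phi_i$ vanish. The expected $\ell_1$ norm of these coefficients is at most
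$$p\,\mathbf 1^THE|y|\le p\,e^{1/s_w^2}\sqrt N\,(E\|y\|^2)^{1/2}=e^{1/s_w^2}pN\nu .$$
By (2) and the definition of an $\alpha$-solution,
$$\frac1K\sum_iE\|\tilde x_i\|_1\le2\alpha e^{1/s_w^2}pN\nu.\tag{6}$$

Apply Lemma 1 with $\varepsilon'=\varepsilon/3$. The supremum defining $Z$ can be restricted to $\|x\|_1\le\|y^\circ\|^2/t_0$. Thus $Z$ is continuous, and $0\le Z\le\|y^\circ\|^2$. Choose $K_0$ so that the remainder in (4) is at most $\varepsilon N\nu^2/3$. This choice does not involve the weights or $T$.

By (1), the product of $t_0$ and the right side of (6) is at most $2Cc\,\delta\sqrt\beta\,N\nu\le2CcN\nu^2$. Hence
$$\frac1K\sum_iE\|y_i^\circ-\hat y_i\|^2+N\sigma^2\ge\left(1-\tfrac{2\varepsilon}3-2Cc\right)N\nu^2.\tag{7}$$

It remains to restrict the error to the missing entries. Comparing $\tilde x_i$ with zero gives $\|S_i(y_i-\hat y_i)\|\le\|S_iy_i\|$, and so $E\|S_i(y_i^\circ-\hat y_i)\|^2\le4pN\nu^2$. Given the masks, the noise at the missing nodes is independent of $y_i^\circ$ and $\hat y_i$. Therefore
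$$E\|\bar S_i(y_i-\hat y_i)\|^2\ge E\|y_i^\circ-\hat y_i\|^2+N\sigma^2-5pN\nu^2.\tag{8}$$
Condition (1) implies $p\le cJ$, and the denominator of the NMSE is at most $KN\nu^2$. Thus $\mathrm{NMSE}\ge1-2\varepsilon/3-2Cc-5cJ$, which is at least $1-\varepsilon$ for small $c$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Generate each mask as follows. Put each node in a set $U$ with probability $2p$, and split $U$ by fair coins into an observed part and a ghost part. Let $S$ and $S'$ select these parts. Given all observed data and signals, each missing node is a ghost node with probability $p/(1-p)\le2p$. It follows that
$$\mathrm{NMSE}=\frac1{KpN\nu^2}\sum_iE\|S_i'(y_i-\hat y_i)\|^2.\tag{9}$$

The next lemma is proved in Appendix E.

**Lemma 2.** *For $\varepsilon'\in(0,1)$ there is $C=C(\varepsilon',J)$ with the following property. Let $T<\infty$, $t_1=CT\omega$, $e(x)=[y]_T-[D_q(\psi)x]_T$ and*
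$$Z'(\psi)=\sup_x\left\{\|S'e(x)\|^2-8\|Se(x)\|^2-t_1\|x\|_1\right\}.$$
*Then $EZ'(\psi)\le\varepsilon'T^2pN$ for every $\psi\in\Psi$.*

*Proof of Theorem 2.* Take $\varepsilon'=\varepsilon^2/(540\kappa)$ and $\eta_x/\eta_w=t_1$, which defines $C_1$. The function $Z'$ is bounded. It is continuous because its supremum can be restricted to $\|x\|_1\le36T^2N/t_1$. Hence (4) applies.

Entrywise, $|y-\hat y|\le|[y]_T-[\hat y]_T|+h_T(y)+h_T(\hat y)$. Clipping is 1-Lipschitz, so the definition of $Z'$ gives
$$\|S_i'(y_i-\hat y_i)\|^2\le24\|S_i(y_i-\hat y_i)\|^2+3t_1\|\tilde x_i\|_1+3Z_i'(\tilde\psi)+3\|S_i'h_T(y_i)\|^2+3\|S_i'h_T(\hat y_i)\|^2 .$$
The last term has expectation at most $6pE\|\bar S_ih_T(\hat y_i)\|^2$. Thus
$$E\|S_i'(y_i-\hat y_i)\|^2\le\frac{24}{\eta_w}E\phi_i(\tilde\psi,\tilde x_i)+3EZ_i'(\tilde\psi)+3pE\|h_T(y)\|^2.\tag{10}$$

By optimality, $\sum_i\phi_i(\tilde\psi,\tilde x_i)\le\Omega(\psi')+\sum_i\phi_i(\psi',x_i')$. Since $h_T$ is 1-Lipschitz and $x_i'$ is independent of the mask, (3) gives
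$$E\phi_i(\psi',x_i')/\eta_w\le t_1bN\nu+3p\gamma N\nu^2+2pE\|h_T(y)\|^2 .$$
Every node has variance at most $\kappa\nu^2$, so (5) gives $E\|h_T(y)\|^2\le3\kappa N\nu^4/(8T^2)$. Combining these bounds with (4), (9) and (10),
$$\limsup_K\mathrm{NMSE}\le72\gamma+\frac{24t_1b}{p\nu}+\frac{20\kappa\nu^2}{T^2}+\frac{3\varepsilon'T^2}{\nu^2}.$$
The last two terms each equal $\varepsilon/3$. The second is at most $\varepsilon/3$ when $C_2=72C_1/\varepsilon$.

For clipped outputs, the term $h_T(\hat y)$ is absent from the first inequality. The same argument then applies without the amplitude penalty. ∎

*Proof of Corollary 1.* Let $\psi'=(\theta_1,\dots,\theta_J)$ be the true parameter, and let $a\in(0,1)$. Let $P_j$ project onto the eigenvectors of $G_j$ with eigenvalue at least $a$. Write $\xi_j$ for the $j$-th block of $\xi$, and set $x_j'=\zeta_q(\theta_j)P_j\xi_j$.

We have $\sum_j\operatorname{tr}G_j\le\kappa\beta N$. The omitted part of the signal therefore has expected energy at most $2\delta^2a\kappa\beta N$, so we may take $\gamma=a\kappa+\sigma^2/\nu^2$.

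Also $\sum_j\operatorname{rank}P_j\le\kappa\beta N/a$, and $\zeta_q(\theta_j)\le(\kappa\beta)^{1/q}$ because $G_j^q\preceq G_j$ for finite $q$. By the Cauchy–Schwarz inequality, we may take $b=(\kappa\beta)^{1/q}\sqrt{J\kappa/a}$.

Apply Theorem 2 with $\varepsilon/2$ and $a=\varepsilon/(144\kappa)$. For $q<2$ and $C\ge1$, the assumed condition implies $p\ge\beta$, and hence $\omega\le\log(eJ/\beta)$. ∎

## Appendix C: A Rounding Lemma

Both Lemma 1 and Lemma 2 rest on the following weighted version of Maurey's argument.

**Lemma 3.** *Let a matrix $B$ have column norms at most $r$ and satisfy $\|B\|_F^2\le H$. Let $\tau>0$ and $u\ge1$. There is a countable family of vectors $b_z$, with lengths $\ell(z)\ge0$ and $\sum_ze^{-\ell(z)}=1$, that has the following property. For every $x$ there is a finitely supported random index $z$ with $E_zb_z=Bx$ and*
$$E_z\left[\|b_z-Bx\|^2+\tau^2\ell(z)\right]\le2\tau r\sqrt u\,\|x\|_1+4\tau^2Hr^{-2}e^{-u}.\tag{11}$$

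*Proof.* Discard the zero columns, and let column $B_l$ have norm $r_l$. Put $h=\tau r\sqrt u$, $h_l=h/r_l^2$ and $w_l=ur^2/r_l^2\ge u$. For integer vectors $z$, define
$$b_z=\sum_lh_lz_lB_l,\qquad \ell(z)=\sum_lw_l|z_l|+\sum_l\log\frac{1+e^{-w_l}}{1-e^{-w_l}} .$$
Then $\sum_ze^{-\ell(z)}=1$. Since $we^{-w}$ decreases for $w\ge1$, the second sum in $\ell(z)$ is at most
$$4\sum_le^{-w_l}\le4e^{-u}\sum_l\frac{r_l^2}{r^2}\le4Hr^{-2}e^{-u}.$$

Given $x$, round each $x_l/h_l$ independently and without bias to a neighboring integer $z_l$. Then $E|z_l|=|x_l|/h_l$ and $\operatorname{Var}z_l\le|x_l|/h_l$. It follows that $E_z\|b_z-Bx\|^2\le h\|x\|_1$ and $\tau^2E_z\sum_lw_l|z_l|=h\|x\|_1$. Adding these bounds proves (11). ∎

## Appendix D: Proof of Lemma 1

Fix $\psi$ and write $D=D_q(\psi)$. Let $a\ge1$ and $\varepsilon_1\in(0,1)$, to be chosen below. Obtain $\xi'$ from $\xi$ by setting to zero the entries larger than $a\delta$ in absolute value. Put $y'=D_*\xi'$ and $y''=y^\circ-y'$. Then
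$$E\|y''\|^2=\delta^2(a^2+2a+2)e^{-a}\beta N.$$

Set $\Lambda=(\varepsilon_1\beta)^{-1/q}$. Let $\Pi$ be the spectral projector of $L$ onto the frequencies at which some $g_j$ exceeds $\Lambda$. For finite $q$ we have $\operatorname{tr}g_j^q\le N$, so $\operatorname{rank}\Pi\le J\varepsilon_1\beta N$. For $q=\infty$ we have $\Lambda=1$ and $\Pi=0$. In both cases,
$$E\|\Pi y'\|^2\le2\delta^2J^2\varepsilon_1\beta N.$$

Define $B=D_*^T(I-\Pi)D$. The matrices $g_j$, $\Pi$ and $F$ commute, so
$$g_j(I-\Pi)F(I-\Pi)g_j\preceq\Lambda^2F.$$
Hence Lemma 3 applies to $B$ with $r=\Lambda\rho$ and $H=J\Lambda^2\beta N$.

Let $\hat y=Dx$. Then $\langle(I-\Pi)\hat y,y'\rangle=\langle Bx,\xi'\rangle$ and $\|Bx\|^2\le J\|(I-\Pi)\hat y\|^2$. Apply the inequality $2\langle f,g\rangle-\frac12\|f\|^2\le2\|g\|^2$ to the pairs $(\hat y,y'')$ and $(\Pi\hat y,\Pi y')$. This gives
$$\|y^\circ\|^2-\|y^\circ-\hat y\|^2\le2\|y''\|^2+2\|\Pi y'\|^2+\frac1{2J}\left(4J\langle Bx,\xi'\rangle-\|Bx\|^2\right).\tag{12}$$

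Take $\tau^2=8J^2a^2\delta^2$ in Lemma 3, and define
$$W=\log\sum_z\exp\left(-\ell(z)+\frac{4J\langle b_z,\xi'\rangle-\|b_z\|^2}{\tau^2}\right).$$
The entries of $\xi'$ are independent, symmetric and bounded by $a\delta$. Thus $Ee^{\langle f,\xi'\rangle}\le e^{a^2\delta^2\|f\|^2/2}$ for every $f$. It follows that $Ee^W\le1$, and so $EW\le0$.

For every $z$, we have $4J\langle b_z,\xi'\rangle-\|b_z\|^2\le\tau^2(W+\ell(z))$. Averaging over the unbiased rounding of $x$ gives
$$4J\langle Bx,\xi'\rangle-\|Bx\|^2\le\tau^2W+E_z\left[\tau^2\ell(z)+\|b_z-Bx\|^2\right].$$
Insert (11) and (12). For any $t_0\ge\tau\Lambda\rho\sqrt u/J$, we obtain
$$EZ(\psi)\le2\delta^2\beta N\left[(a^2+2a+2)e^{-a}+2J^2\varepsilon_1+\frac{8J^2a^2e^{-u}}{\rho^2}\right].$$

Choose $a$ so that the first term in the brackets is at most $\varepsilon'/3$. Set $\varepsilon_1=\varepsilon'/(6J^2)$ and $u=\log(24J^2a^2/(\varepsilon'\rho^2))$. The other two terms then equal $\varepsilon'/3$. Finally, $1\le u\le C(\varepsilon',J)\log(eJ/\rho^2)$ and $\Lambda\le\beta^{-1/q}/\varepsilon_1$, so $t_0$ can be taken in the stated form. ∎

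## Appendix E: Proof of Lemma 2

Fix $\psi$, write $D=D_q(\psi)$, and let $S_U$ select the nodes of $U$. Let $\varepsilon_1\in(0,1/e)$.

**Decomposition.** We write $S_UD=B+B'$, where $B'$ has rank $k'$ and $B$ satisfies the hypotheses of Lemma 3. The parameters will satisfy
$$Ek'\le2J\varepsilon_1pN,\qquad E[Hr^{-2}e^{-u}]\le2J\varepsilon_1pN,\qquad r\sqrt u\le C(\varepsilon_1)\,\omega.\tag{13}$$

For $q\ge2$, we have $(g_j^2)_{nn}\le1$. This follows from Jensen's inequality for finite $q$, and from $\|g_j\|\le1$ for $q=\infty$. Thus all rows and columns of $g_j$ have norm at most one. Take $B'=0$, $r=1$, $H=J|U|$ and $u=\log(1/\varepsilon_1)$.

For $q<2$, Jensen's inequality gives $(g_j)_{nn}\le1$. Put $\Lambda=1/(\varepsilon_1p)$, and obtain $g_j'$ from $g_j$ by setting its eigenvalues above $\Lambda$ to zero. Then $\operatorname{rank}(g_j-g_j')\le N/\Lambda$. Since $0\preceq g_j'\preceq g_j$, the entries of $g_j'$ have absolute value at most one. Its columns have squared norm at most $\Lambda$.

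The squared norm $Y$ of a column of $S_Ug_j'$ therefore satisfies
$$Ee^Y\le e^{2p(e-1)\Lambda}\le e^{4/\varepsilon_1}.$$
With $r^2=4/\varepsilon_1+\log\Lambda$, we get $P(Y>r^2)\le1/\Lambda$. Let $B$ be $S_U[g_1'\ \cdots\ g_J']$ with all columns of norm above $r$ set to zero. Then $Ek'\le2JN/\Lambda$. Taking $H=JNr^2$ and $u=\log\Lambda$ gives (13).

**Discretization.** Condition on $y$ and $U$, and apply Lemma 3 to $B$ with $\tau^2=12T^2$. For a positive integer $m$, define
$$Q(v)=\frac Tm\left\lfloor\frac{m[v]_T}{T}\right\rfloor,\qquad \mathcal F_z=\{Q(b_z+v):v\in\operatorname{range}B'\}.$$
A vector in $\mathcal F_z$ is determined by $2m|U|$ threshold comparisons.

For a fixed function $f_0$ and $f$ ranging over a $k'$-dimensional space, the sets $\{f_0+f\ge0\}$ have VC dimension at most $k'$ [17]. Sauer's lemma [18] therefore gives
$$|\mathcal F_z|\le\sum_{i\le k'}\binom{2m|U|}i\le\varepsilon_1^{-k'}(1+\varepsilon_1)^{2m|U|}\le e^{\ell_0},\qquad \ell_0=k'\log(1/\varepsilon_1)+2m\varepsilon_1|U| .$$

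**Comparison of the two samples.** Extend each $f\in\mathcal F_z$ by zero outside $U$, and put
$$\Gamma(f)=\|S'([y]_T-f)\|^2-2\|S([y]_T-f)\|^2 .$$
Each squared entry of $[y]_T-f$ is at most $\tau^2/3$. Moreover, $(e^a+e^{-2a})/2\le1$ for $0\le a\le1/3$. Averaging over the fair coins thus gives $Ee^{\Gamma(f)/\tau^2}\le1$. Hence
$$W=\log\sum_z\sum_{f\in\mathcal F_z}e^{-\ell(z)-\ell_0+\Gamma(f)/\tau^2}$$
satisfies $EW\le0$, and $\Gamma(f)\le\tau^2(\ell(z)+\ell_0+W)$ for all $z$ and all $f\in\mathcal F_z$.

Given $x$, choose $z$ for which the quantity averaged in (11) is at most its mean. Let $f=Q(b_z+B'x)$. Then
$$\|S_U(f-[Dx]_T)\|^2\le2\|b_z-Bx\|^2+2|U|T^2/m^2 .$$
Using $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$ once on each part of $U$, we obtain
$$\begin{aligned}\|S'e(x)\|^2-8\|Se(x)\|^2&\le2\Gamma(f)+8\|S_U(f-[Dx]_T)\|^2\\&\le16\left(\|b_z-Bx\|^2+\tau^2\ell(z)\right)+\frac{16|U|T^2}{m^2}+2\tau^2(\ell_0+W).\end{aligned}$$
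For any $t_1\ge32\tau r\sqrt u$, inequalities (11) and (13) now give
$$EZ'(\psi)\le T^2pN\left[1536J\varepsilon_1+\frac{32}{m^2}+48J\varepsilon_1\log\frac1{\varepsilon_1}+96m\varepsilon_1\right].$$
Choose $m$ large and then $\varepsilon_1$ small, so that the bracket is at most $\varepsilon'$. By (13), $t_1$ can be taken in the stated form. ∎

## Appendix F: Proof of Theorem 3

**Part (a).** The Laplacian eigenvalues of the hypercube are $2j/d$ for $0\le j\le d$. The projector for the eigenvalue $2/d$ has rank $d$ and entries $P_{nn'}=\langle n,n'\rangle/N$. Thus $G_1=P+\Xi$, where $P\Xi=0$ and $0\preceq\Xi\preceq e^{-4d^2}I$.

By vertex transitivity,
$$d\le\beta N\le d+1,\qquad\rho^2=\beta,\qquad\kappa\le2,\qquad\zeta_q\le2\beta^{1/q},$$
where $\zeta_q$ is evaluated at the true kernel. Since $\log(e/\beta)\le2d$, Theorem 1 gives the lower bound.

For the upper bound, write $(P\xi)_n=\langle v,n\rangle$, where $v=N^{-1}\sum_n\xi_nn$. Each coordinate of $v$ has variance $\varsigma^2=2\delta^2/N\le\nu^2/d$. For $a\ge1$, the clipped vector $v'=[v]_{a\varsigma}$ lies in the convex hull of the points $a\varsigma n$. We can therefore write $v'=a\varsigma\sum_n\pi_nn$ for a probability vector $\pi$.

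Put $x=Na\varsigma\pi$. Then $(Px)_n=\langle v',n\rangle$ and $\|x\|_1=Na\varsigma\le aN\nu/\sqrt d$. By (5),
$$E\|y-G_1x\|^2=NE\|v-v'\|^2+E\|\Xi(\xi-x)\|^2\le N\nu^2\left(\frac3{8a^2}+2^{d+1}e^{-8d^2}(1+a^2)\right).$$
Choose $a$ and then $d_0$ so that the last factor is at most $\varepsilon/144$. Then $x'=\zeta_qx$ satisfies (3) with $\gamma=\varepsilon/144$ and $b=2a\beta^{1/q}/\sqrt d$. Apply Theorem 2 with $\varepsilon/2$. For $q=1$, use also that $\omega\le2d$ when $p\ge1/N$.

**Part (b).** We first show that all atoms have $\ell_1$ norm at most an absolute constant $C_0$. An atom is a shifted periodization of the Fourier coefficients $f_k$ of $f(\vartheta)=\hat g_\theta(1-\cos\vartheta)$. Carlson's inequality states that
$$\sum_k|f_k|\le|f_0|+C(\|f\|_2\|f'\|_2)^{1/2}.$$
For $s\ge1$, both $f$ and $f'$ are uniformly bounded. By symmetry, it remains to treat $s\le1$ and $\mu\le1$. Substituting $\lambda=1-\cos\vartheta$ gives
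$$\|f'\|_2^2\le C\int\hat g_\theta'(\lambda)^2\left(\sqrt\mu+\sqrt{|\lambda-\mu|}\right)d\lambda\le\frac{C\sqrt{\mu+s}}s,$$
$$\|f\|_2^2\le C\int_0^2\frac{\hat g_\theta(\lambda)^2}{\sqrt{\lambda(2-\lambda)}}\,d\lambda\le\frac{Cs}{\sqrt{\mu+s}} .$$
For the last inequality, split the integral at $(\mu+s)/4$ and $3/2$. On the first interval, $\hat g_\theta^2\le Cs/(\mu+s)$. On the second, the weight is at most $C/\sqrt{\mu+s}$, while $\int\hat g_\theta^2\le Cs$. On the third, $\hat g_\theta^2\le Cs$. The product of the two norms is thus bounded, as claimed.

Let $T_0=\nu/\sqrt\varepsilon$. The scalar inequality $2uv-u^2\le2T_0|u|+h_{T_0}(v)^2$ gives
$$\|y_i^\circ\|^2-\|y_i^\circ-\hat y_i\|^2\le2T_0C_0\|\tilde x_i\|_1+\|h_{T_0}(y_i^\circ)\|^2 .$$
All nodes have the same variance, so by (5) the last term has expectation at most $3\varepsilon N\nu^2/8$. Inequalities (6) and (8) do not use (1), and (6) holds for all large $K$. They yield
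$$\mathrm{NMSE}\ge1-\frac{3\varepsilon}8-\frac{4eC_0\,p}{\sqrt\varepsilon}-5p,$$
which proves (b). ∎

## Appendix G: Proofs of Proposition 1 and Theorem 4

*Proof of Proposition 1.* Each coefficient can be written as $\sqrt{2\delta^2V}$ times an independent standard normal variable, where $V$ is standard exponential. Fix $a>0$ and one signal. Reveal to the estimator all the other signals, all the variables $V$, the coefficients with $V>a$, and the noise on the observed nodes.

The unrevealed part of $y^\circ$ is then Gaussian, with a covariance $\Sigma$ satisfying
$$\Sigma\preceq2\delta^2aJI,\qquad E\operatorname{tr}\Sigma=2\delta^2\beta N\left(1-(1+a)e^{-a}\right).$$
Conditioning on $R$ coordinates subtracts from $\Sigma$ a positive semidefinite matrix of rank at most $R$ that is dominated by $\Sigma$. The trace therefore falls by at most $2\delta^2aJR$, and the remaining covariance vanishes on the observed nodes.

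Adding the noise at the missing nodes and using $ER=pN$, we get
$$\mathrm{NMSE}\ge1-(1+a)e^{-a}-\frac{aJp}\beta-p.$$
Choose $a$ large and then $c$ small, recalling that $\beta\le J$. ∎

*Proof of Theorem 4.* Take the complete graph on $N$ nodes, with $J=1$, true kernel $(0,s_0)$, $\Theta=[0,2]\times[s_0,1]$ and $\eta_s=1$. Then $\rho^2=\beta\in[1/N,1]$.

Set $p=c'/\sqrt{\log(eN)}$, with $c'$ small enough that (1) holds for $\alpha=s_w=1$ and every $s_0\in(0,1)$. Fix $N$ so large that $(1-p)^{N-1}\le\varepsilon/2$.

Joint learning on $M$ copies is the same problem as learning on one copy with $MK$ signals. By Theorem 1, it has $\mathrm{NMSE}\ge1-\varepsilon$ for all large $M$, whichever $s_0$ and weights we now fix.

For individual learning, put $t=\eta_x/\eta_w$. For $\|D\|\le1$, let $e(D,y,S)$ be the largest value of $\|\bar S(y-Dx)\|^2$ over the minimizers $x$ of $t\|x\|_1+\|S(y-Dx)\|^2$. These minimizers satisfy $\|x\|_1\le\|y\|^2/t$. Hence $e$ is upper semicontinuous in $(D,y)$ and is bounded by $2\|y\|^2+2\|y\|^4/t^2$. Since $\|y\|\le\|\xi\|$, the reverse Fatou lemma applies to the limits below.

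Let $P=\mathbf 1\mathbf 1^T/N$. Suppose that $D=P$, $y=P\xi$, and $R\ge1$ nodes are observed. The reconstruction then soft-thresholds the constant value of $y$ at level $tN/(2R)$. Accounting also for the empty mask,
$$Ee(P,P\xi,S)\le t^2N^3/4+2\delta^2(1-p)^N .$$
Fix $t$ so that this is less than $2\delta^2(1-p)\varepsilon$. As $s_0\to0$, we have $D_*\to P$. We can therefore fix $s_0$ such that $Ee(D_*,y,S)<2\delta^2(1-p)\varepsilon$.

Finally, let $\eta_w\to0$ with $\eta_x=t\eta_w$. Comparing with the true kernel and zero coefficients gives $\Omega(\tilde\psi)\le\eta_w\sum_i\|y_i\|^2\to0$. Thus $D_\infty(\tilde\psi)\to D_*$. For small $\eta_w$, the expected error of each signal is therefore less than $2\delta^2(1-p)\varepsilon$. Since $E\|\bar Sy\|^2\ge2\delta^2(1-p)$, individual learning has $\mathrm{NMSE}\le\varepsilon$. ∎
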